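# The Exact Trade-off Between Accuracy and Counterfactual Harm in Learning Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets can make a human expert more accurate, but it can also rule out answers that the expert would have got right. Experiments point to a trade-off between accuracy and this counterfactual harm. In this paper, we determine the worst-case trade-off exactly, for a designer who has an arbitrary class of $m$ candidate systems and no parametric model of the expert. Suppose the unaided expert has error at most $e_0$, and some unknown candidate has error $e$ and harm $h$. Under counterfactual monotonicity and a testable regularity assumption, we give a closed form for the smallest error that a sample-efficient learner can guarantee with any harm budget. For $e\le e_0/5$, it is $e(1+\ln(e_0/e))$ with budget $h$. It falls to $2e$ with a budget of about $1.255h$, and no larger budget helps. A weighted vote with a random threshold attains the whole curve. It controls harm in every round and uses a number of predictions that is logarithmic in $m$ and independent of the number of labels. The matching lower bounds hold against computationally unbounded learners. Further, we show that one more testable assumption removes the logarithmic factor, and we determine the exact curve under it too.

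## 1 Introduction

A tool that corrects many of a physician's mistakes may still be unacceptable if it overturns too many of their correct diagnoses. Whoever deploys it must decide how much of this harm to tolerate, and needs to know what that decision costs in accuracy.

The question is especially concrete for systems that show an expert a set of labels and require the answer to come from that set [1, 2]. Straitouri, Thejaswi and Gomez Rodriguez [3] define the counterfactual harm of such a system as the probability that an expert who is right unaided would be wrong with it. They control this harm along a fixed nested family of sets, and find experimentally that doing so costs accuracy. They also hypothesize that sets adapted to the expert's mistakes could do better.

Pursuing this hypothesis means leaving nested families. Within a nested family of $m$ systems, one can learn the most accurate with regret that depends only logarithmically on $m$ [2]. However, the best sets need not lie in such a family, and optimizing over all sets is NP-hard even when the expert's behavior is known [4]. In this work, we ask how much accuracy can be learned at a given level of harm when the candidates are arbitrary and the expert is unknown.

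**Our contributions.** We first show that the monotonicity assumptions of [3] do not suffice for learning beyond nested families. We then extend interventional monotonicity from the true label to every label. Under this assumption, we give an algorithm whose error follows an explicit function of the harm budget (Theorem 1). Next, we prove that beating this function at any point takes superpolynomially many predictions (Theorem 2). Finally, we determine the better trade-off that becomes available when additional labels distract the expert at a diminishing rate (Theorem 3).

**Further related work.** Our work builds on research in counterfactual harm, discrete choice, online learning and query lower bounds.

Richens et al. [5] formalize harm with structural causal models. Noorani et al. [6, 7] control coverage-based notions of harm and complementarity for sets that refine a human's proposal. Their guarantees concern the sets, whereas ours concern the expert's final answer.

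Our additional assumption is the regularity axiom of choice theory. Berbeglia and Joret [8] use it to prove tight logarithmic guarantees for assortments that threshold known revenues. We borrow their device of intersecting a threshold set with a comparator.

Our algorithms use exponential weights [9]. The upper bound in Theorem 3 adapts online submodular minimization [10] and threshold rounding for minimum satisfiability [11]. Our lower bounds draw on hidden-set constructions for submodular functions [12, 13], the short code [14], the Chebyshev method for graph distances [15] and dictator cuts of the noisy cube [16].

## 2 Learning decision support systems based on prediction sets

Let $\mathcal Y$ be a set of $L$ labels. A *task* is a joint distribution of features $X$, a true label $Y$, and the prediction $\hat Y_S\in S$ that the expert would make from each nonempty $S\subseteq\mathcal Y$. These predictions are the potential outcomes of the structural causal model in [3], and $\hat Y_{\mathcal Y}$ is the unaided prediction. We write
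$$q_{x,y}(j\mid S)=P(\hat Y_S=j\mid X=x,Y=y).$$

A *system* $\mathcal C$ maps features to nonempty sets, possibly at random. Its error and its average counterfactual harm are
$$R(\mathcal C)=P(\hat Y_{\mathcal C(X)}\ne Y),\qquad H(\mathcal C)=P(\hat Y_{\mathcal Y}=Y,\ \hat Y_{\mathcal C(X)}\neq Y).$$
We also write $\mathcal Y$ for the system that always shows all labels.

A *learner* is given a class $\Pi$ of $m\ge2$ deterministic systems. In each of $N$ rounds, it sees the features of a fresh instance, shows a set, and observes the true label and the expert's prediction. It then outputs a system $\hat{\mathcal C}$, which need not belong to $\Pi$.

**Definition 1 (Achievable error).** Fix $e_0,r,h\in(0,1]$ and $\beta>0$, all known to the learner. A task is *admissible* if $R(\mathcal Y)\le e_0$ and some $\pi^*\in\Pi$ has $R(\pi^*)\le re_0$ and $H(\pi^*)\le h$. A learner *achieves error $v$* on a family of tasks if, on every admissible task in the family,
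$$\mathbb E\,H(\hat{\mathcal C})\le\beta h\quad\text{and}\quad\mathbb E\,R(\hat{\mathcal C})\le v.$$

Thus, $r$ measures how much of the expert's error a good candidate leaves, and $\beta$ is the harm budget relative to that candidate. As in [3], expectations are over the data used to build the system.

## 3 Learning under counterfactual and interventional monotonicity

We begin with the counterfactual assumption of [2, 3], stated for all sets.

**Assumption 1 (Counterfactual monotonicity).** Almost surely, if $Y\in S\subseteq S'$ and $\hat Y_{S'}=Y$, then $\hat Y_S=Y$.

As observed in [3], this assumption identifies harm from unaided predictions:
$$H(\mathcal C)=P(\hat Y_{\mathcal Y}=Y,\ Y\notin\mathcal C(X)).\tag{1}$$
It also implies interventional monotonicity, which says that $q_{x,y}(y\mid S)$ is nonincreasing in $S\ni y$. However, it does not make improvement learnable, however good the best candidate is. All proofs are in Appendix A.

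**Proposition 1.** Fix $e_0,r,h,\beta$ and $\varepsilon>0$. There are classes with $\log_2m\le2L$ for which achieving error $e_0-\varepsilon$ on all tasks satisfying Assumption 1 requires $\exp(\Omega(L))$ predictions.

The obstacle is that a wrong answer need not reveal which label caused the mistake. We therefore ask that interventional monotonicity hold for every label.

**Assumption 2 (Regularity).** For all $x,y$ and $j\in S\subseteq S'$, we have $q_{x,y}(j\mid S)\ge q_{x,y}(j\mid S')$.

This assumption involves only interventional probabilities, so it can be tested experimentally. Both assumptions hold for *ranking experts*, who choose the first available label in a random ranking that may depend arbitrarily on $(X,Y)$. Ranking experts generate the choice probabilities of all random utility models, including the mixtures of multinomial logits used in [1, 3, 4].

Under regularity, a mistake made with one set is evidence against other sets. Indeed, if $y\in S\cap S'$, two applications of Assumption 2 give
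$$\sum_{j\in (S\cap S')\setminus\{y\}}q_{x,y}(j\mid S)\le1-q_{x,y}(y\mid S\cap S')\le1-q_{x,y}(y\mid S').\tag{2}$$

## 4 Controlling counterfactual harm using weighted votes

Let $a_0\approx0.2032$ be the solution in $(0,1)$ of $\ln(1/a)=2(1-a)$, and let $\beta_0=1/(1-a_0)\approx1.255$. Define
$$b=\min\{\beta,\beta_0\},\qquad a=\min\{a_0,\max\{r,1-1/b\}\},\qquad \Gamma(r,\beta)=b\Big(1-a-r\ln\frac1a\Big)_+.\tag{3}$$
We will show that $\Gamma$ is the fraction of the error bound $e_0$ that a learner can guarantee to remove.

If $r\ge1/2$, then $\Gamma=0$ and our learner outputs $\mathcal Y$. Otherwise, given a tolerance $\varepsilon$, it sets $\gamma=\varepsilon/10$, $b'=b/(1+4\gamma)$ and $\rho=b'\ln(1/a)$, and proceeds in two stages.

**Calibration.** Estimate Eq. 1 for each candidate from $\lceil3\ln(m/(\gamma h))/(\gamma^2h)\rceil$ unaided predictions. Let $\Pi'$ consist of $\mathcal Y$ and the candidates whose estimate is at most $(1+\gamma)h$.

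**Voting.** Start with the uniform distribution $w$ on $\Pi'$, and repeat the following for $T$ rounds.

1. Given $x$, compute each label's vote $z_j=P_{\pi\sim w}(j\in\pi(x))$.
2. Draw $\tau$ uniformly from $[1-1/b',1]$. Show $S_\tau=\{j:z_j\ge\tau\}$, or $\mathcal Y$ if $S_\tau$ is empty.
3. Observe $y$ and $\hat y$, and let $u=1-z_y$. Set $I=[u+a(1-2u),\,1-u]$ if $u<1/2$, and $I=\emptyset$ otherwise.
4. Multiply $w(\pi)$ by $\exp(-\nu\ell(\pi))$ and renormalize, where $\nu$ is a step size and
$$\ell(\pi)=\rho\,\mathbb 1\{y\notin\pi(x)\}+\frac{\mathbb 1\{\tau\in I,\ \hat y\ne y,\ \{y,\hat y\}\subseteq\pi(x)\}}{P_{\pi'\sim w}(\{y,\hat y\}\subseteq\pi'(x))},\qquad 0/0=0.$$

The output is the uniform mixture of the $T$ systems deployed.

**Theorem 1.** For every $\varepsilon\in(0,1]$ and suitable $T$ and $\nu$, this learner achieves error
$$e_0\big(1-\Gamma(r,\beta)\big)+\varepsilon$$
on all tasks satisfying Assumptions 1 and 2, using
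$$N=O\!\left(\frac1{\varepsilon^2}\Big(\frac1h\ln\frac m{\varepsilon h}+\ln^2\!\frac1a\,\ln m\Big)\right)$$
predictions. Moreover, its expected harm is at most $\beta h$ in every round.

To interpret the theorem, write $e=re_0$ and assume $r\le a_0$. The guaranteed error, up to $\varepsilon$, is
$$\begin{cases}e\,\big(1+\ln(e_0/e)\big)&\text{if }\beta=1,\\[2pt] e\,\beta\ln\frac{\beta}{\beta-1}&\text{if }\frac1{1-r}\le\beta\le\beta_0,\\[2pt] 2e&\text{if }\beta\ge\beta_0.\end{cases}$$
The table gives further values of $1-\Gamma(r,\beta)$.

| | $\beta=0.5$ | $\beta=1$ | $\beta=1.1$ | $\beta\ge\beta_0$ |
|---|---|---|---|---|
| $r=0.01$ | 0.528 | 0.056 | 0.026 | 0.020 |
| $r=0.1$ | 0.665 | 0.330 | 0.263 | 0.200 |
| $r=0.3$ | 0.841 | 0.681 | 0.649 | 0.600 |
| $r\ge0.5$ | 1 | 1 | 1 | 1 |

## 5 Optimality of the trade-off

In this section, we show that every point of the curve is optimal. This remains true for learners with unlimited computation that may cause unlimited harm while they learn.

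**Theorem 2.** Fix $e_0,r\in(0,1]$ and $\beta,\varepsilon>0$. For every sufficiently small fixed $h>0$, achieving error $e_0(1-\Gamma(r,\beta))-\varepsilon$ has the following costs.

1. On tasks satisfying Assumptions 1 and 2, it requires $N\ge\exp(\exp((\ln L)^c))$ for some constant $c>0$, infinitely many $L$, and classes with $\log_2m\le3L$.
2. On ranking experts, it requires $N=\Omega(\sqrt m)$, for classes with $L=O(2^m)$.

The first part rules out any number of predictions that is polynomial, or even quasi-polynomial, in $L$ and $\ln m$. The second shows that, even for ranking experts, $\Gamma$ is optimal among guarantees that are polylogarithmic in $m$ and independent of $L$. In particular, an efficient learner can guarantee an improvement on $e_0$ if and only if $r<1/2$.

The proof mixes two constructions. In the first, the learner can reduce error only by excluding labels that an unaided expert recognizes, and a hidden set gets a better exchange rate. This produces the logarithm. In the second, a hidden set makes the expert right about half of the time, while any set the learner can find almost never does. This produces the factor two. The constant $a_0$ is the point where a line from $(1/2,1)$ is tangent to the curve $r(1+\ln(1/r))$.

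## 6 The trade-off under diminishing distraction

Next, we identify a condition under which matching the candidate's harm costs nothing beyond the factor two.

**Assumption 3 (Diminishing distraction).** For all $x,y$, the function $D_{x,y}(S)=1-q_{x,y}(y\mid S\cup\{y\})$ is submodular.

This assumption is also interventional. Ranking experts satisfy it because $D_{x,y}(S)$ is the probability that $S$ meets the set of labels ranked above $y$.

**Theorem 3.** Let $\Gamma^+(r,\beta)=\min\{\beta,1\}(1-2r)_+$. On tasks satisfying Assumptions 1–3, some learner achieves error $e_0(1-\Gamma^+(r,\beta))+\varepsilon$ with $\mathrm{poly}(L,\ln m,1/\varepsilon,1/h,1/\beta)$ predictions, and has expected harm at most $\beta h$ in every round. Conversely, part 1 of Theorem 2 holds for these tasks with $\Gamma^+$ in place of $\Gamma$.

By part 2 of Theorem 2, the dependence on $L$ cannot be removed wherever $\Gamma^+>\Gamma$.

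## 7 Discussion and limitations

**Assumptions.** Assumption 1 cannot be verified experimentally. Theorem 1 uses it only to identify harm. Regularity can fail, for example through decoy effects [17], and we have not tested it on data. We have also assumed independent instances and an expert whose behavior does not drift.

**Methodology.** Our learner takes time linear in $m$ per round. Its harm bound comes from an inequality that holds for each $(x,y)$. Hence, if the candidates in $\Pi'$ meet group-wise or cost-weighted harm bounds, the deployed systems meet them up to the same factor $b'$.

**Scope.** The curves are worst-case guarantees, and our lower bounds use many labels and small $h$. Particular tasks can be easier, and a small class can be tested exhaustively. We leave open whether, for ranking experts alone, polynomially many predictions in $L$ and $\ln m$ suffice to beat $\Gamma^+$.

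## 8 Conclusions

We have determined how much accuracy can be learned under any budget of counterfactual harm, without nested prediction sets or a parametric expert model. Matching the harm of a good candidate costs a logarithmic factor in error. Tolerating about a quarter more harm reduces this factor to two, which is optimal for any budget.

## A Proofs

The lower bounds share some terminology. A *block* consists of a featureless *null* task and a random featureless *planted* task on the same labels, both satisfying Assumption 1. The planted task comes with a set $G$. The block is *$\xi$-hidden* if, for every fixed $S$, the expected total variation distance between the null and planted laws of $(Y,\hat Y_S)$ is at most $\xi$. We write $R_0$ and $H_0$ for null error and harm. The *easy block* has a single label.

To combine blocks, we give them disjoint labels and let $X$ select a block. The expert responds to the labels of that block in $S$. If there are none, the expert picks the first label of $S$ in a fixed order. This preserves Assumptions 1–3 and the property of being a ranking expert. Unless stated otherwise, $\Pi$ contains all deterministic systems, so $k$ blocks give $\log_2m\le kL$.

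### A.1 Proof of Proposition 1

Let $\delta=\min\{r,\varepsilon\}/2$ and $n=L-1$. Take $Y$ uniform on $n$ labels, and put each label in $G$ independently with probability $1-\delta$. The null expert succeeds exactly when $Y\in S$ and $|S|\le\delta n$. The planted expert also succeeds when $Y\in S\subseteq G$. A failing expert picks the smallest label in $S\setminus\{Y\}$. Both satisfy Assumption 1.

The two experts differ only if $|S|>\delta n$ and $S\subseteq G$, so the block is $(1-\delta)^{\delta n}$-hidden. Every set has null error at least $1-\delta$. In the planted task, $H(G)=0$, and $R(G)\le2\delta$ with probability $1-o(1)$. Give this block probability $e_0$, give the rest to the easy block, and apply Lemma 1. ∎

### A.2 Proof of Theorem 1

Assume $r<1/2$. From Eq. 3, we have $b'(1-a)\le1$ and $a\le a_0$. The latter gives $\ln(1/a)\ge2(1-a)$.

**Calibration.** By the multiplicative Chernoff bounds, $\pi^*$ is rejected with probability at most $\gamma h/m$. Each candidate with harm above $(1+3\gamma)h$ is accepted with probability at most $\gamma h/m$. Hence,
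$$P(\pi^*\notin\Pi')\le\gamma,\qquad\mathbb E\max_{\pi\in\Pi'}H(\pi)\le(1+4\gamma)h.\tag{4}$$

**Harm.** Fix a round, its weights $w$, and $(x,y)$. The label $y$ is excluded with probability at most $P(\tau>z_y)\le b'(1-z_y)$. By Eq. 1, the deployed system therefore has harm at most $b'\sum_\pi w(\pi)H(\pi)$. By Eq. 4, its expected harm is at most $bh\le\beta h$. The same bound holds for the mixture $\hat{\mathcal C}$.

**The loss of a candidate.** Continue to condition on $w,x,y$, and write $q=q_{x,y}$. If $I$ is nonempty, then $I\subseteq[a,1]\subseteq[1-1/b',1]$ and
$$b'\int_I\frac{d\tau}{\tau-u}=b'\ln\frac{1-2u}{a(1-2u)}=\rho.\tag{5}$$
For $\tau\in I$, we have $y\in S_\tau$ and $z_{\hat y}\ge\tau$. The denominator in $\ell$ is then at least $\tau-u>0$.

If $y\notin\pi(x)$, then $\ell(\pi)=\rho$. Otherwise, we apply Eq. 2 to $S_\tau$ and $\pi(x)$, and then use Eq. 5. In both cases,
$$\mathbb E\,\ell(\pi)\le\rho\big(1-q(y\mid\pi(x))\big).\tag{6}$$
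The two terms of $\ell(\pi)$ are never both nonzero, so Eq. 5 also gives
$$\mathbb E\langle w,\ell^2\rangle\le\rho^2+\rho.\tag{7}$$

**The error of the learner.** By construction,
$$\langle w,\ell\rangle=\rho u+\mathbb 1\{\tau\in I,\ \hat y\ne y\}.$$
We split the thresholds into three ranges.

- Thresholds $\tau\le\min\{a,1-u\}$ have probability at most $1-b'(1-a)$. They include $y$ in the set, so the expert fails with probability at most $1-q(y\mid\mathcal Y)$.
- Failures with $\tau\in I$ are counted by $\langle w,\ell\rangle$.
- The remaining thresholds have total length $2(1-a)u$ if $u<1/2$, because $I$ has length $(1-a)(1-2u)$. If $u\ge1/2$, their length is at most $\max\{1-a,u\}\le2(1-a)u$. Their probability is thus at most $\rho u$.

Consequently,
$$P(\hat y\ne y)\le\big(1-b'(1-a)\big)\big(1-q(y\mid\mathcal Y)\big)+\mathbb E\langle w,\ell\rangle.\tag{8}$$

**Regret.** For nonnegative losses, the potential argument for exponential weights, with $e^{-s}\le1-s+s^2/2$, gives
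$$\sum_t\langle w_t,\ell_t\rangle-\sum_t\ell_t(\pi)\le\frac{\ln(m+1)}\nu+\frac\nu2\sum_t\langle w_t,\ell_t^2\rangle\quad\text{for all }\pi\in\Pi'.\tag{9}$$
By Eq. 7, the best fixed $\nu$ makes the expected regret per round at most $\sqrt{2(\rho^2+\rho)\ln(m+1)/T}$. This is at most $\varepsilon/2$ for $T=\lceil8(\rho^2+\rho)\ln(m+1)/\varepsilon^2\rceil$. Combining Eqs. 4, 6, 8 and 9,
$$\mathbb E R(\hat{\mathcal C})\le\big(1-b'(1-a)\big)e_0+\rho re_0+\frac\varepsilon2+\gamma=e_0\Big(1-\frac{\Gamma}{1+4\gamma}\Big)+\frac\varepsilon2+\gamma.$$
Since $\Gamma\le1$ and $\gamma=\varepsilon/10$, this is at most $e_0(1-\Gamma)+\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let
$$\varphi(a)=\int_0^1(1-a/t)_+\,dt=1-a-a\ln(1/a).$$
Fix $0<\eta\le\delta<1/10$. We use two kinds of blocks, where $o(1)$ refers to growing block size.

- In a *budget block* with parameter $a$, every $S$ satisfies $1-R_0(S)\le H_0(S)/\eta+3\delta$. With probability $1-o(1)$, the planted task has $R(G)\le a+5\delta$ and $H(G)\le\eta(\varphi(a)+2\delta)$.
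- In a *half block*, every $S$ satisfies $1-R_0(S)\le3\delta$. With probability at least $4/5$, the planted task has $R(G)\le1/2+5\delta$ and $H(G)=o(1)$.

Put $r'=\min\{r,1/2\}-5\delta$. Since $\Gamma$ is continuous and vanishes for $r\ge1/2$, we can choose $\delta$ so that $r'>0$ and
$$e_0(1-\Gamma(r',\beta))-3(1+\beta)\delta\ge e_0(1-\Gamma(r,\beta))-\varepsilon/2.\tag{10}$$
Let $a$ be given by Eq. 3 for $(r',\beta)$, and set
$$(\omega_1,\omega_2)=\begin{cases}(0,\ 2r')&\text{if }\beta\ge\beta_0,\\ (r'/a,\ 0)&\text{if }\beta<\beta_0,\ r'\le a_0,\\ \Big(\frac{1-2r'}{1-2a_0},\ \frac{2r'-2a_0}{1-2a_0}\Big)&\text{if }\beta<\beta_0,\ r'>a_0.\end{cases}$$
In every case,
$$\omega_1+\omega_2\le1,\qquad a\omega_1+\omega_2/2=r',\qquad\omega_1(1-\beta\varphi(a))+\omega_2=1-\Gamma(r',\beta).\tag{11}$$
For the last identity, the second case uses that $a=r'$ or $\beta(1-a)=1$. The third uses $\varphi(a_0)=(1-a_0)(1-2a_0)$.

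Give probability $e_0\omega_1$ to a budget block, $e_0\omega_2$ to a half block, and the rest to the easy block. Set
$$\eta=\frac{h}{e_0\omega_1(\varphi(a)+3\delta)},$$
which is at most $\delta$ for small $h$. If $\omega_1=0$, omit all terms containing $1/\eta$ below.

The unaided error is at most $e_0$. For large blocks, with probability at least $1/2$, the system that shows the planted sets has error at most $e_0(r'+5\delta)\le re_0$ and harm at most $h$. The planted task is then admissible. On the null task, every system satisfies
$$R_0(\mathcal C)\ge e_0(\omega_1+\omega_2)-3\delta-H_0(\mathcal C)/\eta.$$
If a learner achieves error $v$, then Lemma 1 and Eq. 11 yield
$$v\ge e_0(1-\Gamma(r',\beta))-3(1+\beta)\delta-2(N+2)\xi(1+1/\eta).$$
For $v=e_0(1-\Gamma(r,\beta))-\varepsilon$, Eq. 10 forces $N+2=\Omega(1/\xi)$.

For part 1, use the half block of Lemma 4 and a budget block of Lemma 3 with equally many labels. Then $\xi=\exp(-\Omega(2^n))$ and $\ln L=O(n^d)$ for a constant $d$, so $c=1/(2d)$ works.

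For part 2, use the blocks of Lemma 5 with a common hidden index. Let the $i$-th candidate show $G_i$ in each of them, and the single label in the easy block. Then $\xi=O(m^{-1/2})$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Assume $r<1/2$, since otherwise $\mathcal Y$ suffices. Put $\gamma=\varepsilon/20$, $b'=\min\{\beta,1\}/(1+5\gamma)$ and $p=\gamma b'h$, and calibrate as before.

In each round, order the labels $j_1,\dots,j_L$ by decreasing vote, and let $P_i=\{j_1,\dots,j_i\}$. With probability $1-p$, act as in step 2. With probability $p$, explore by showing $P_k\cup\{y'\}$ for independent uniform $k\in\{1,\dots,L\}$ and $y'\in\mathcal Y$. By Eq. 4, the expected harm is at most $b'(1+4\gamma)h+p\le\beta h$.

Write $D=D_{x,y}$ and $\Delta_i(\pi)=\mathbb 1\{j_i\in\pi(x)\}-\mathbb 1\{j_{i+1}\in\pi(x)\}$, where the second term is zero for $i=L$. Define
$$\ell(\pi)=\mathbb 1\{y\notin\pi(x)\}+\sum_iD(P_i)\Delta_i(\pi).$$
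The sum equals $\sum_{i:j_i\in\pi(x)}(D(P_i)-D(P_{i-1}))$. By submodularity and $D(\emptyset)=0$, it is at most $D(\pi(x))$. Therefore, $\ell(\pi)\le2(1-q_{x,y}(y\mid\pi(x)))$. Moreover,
$$\langle w,\ell\rangle=1-z_y+\int_0^1D(S_\tau)\,d\tau,$$
which bounds the failure probability for a threshold uniform on $[0,1]$. Step 2 uses such a threshold with probability $b'$, and otherwise shows $\mathcal Y$.

The estimator
$$\hat\ell(\pi)=\mathbb 1\{y\notin\pi(x)\}+\frac{L^2}p\,\mathbb 1\{\text{explore},\ y'=y,\ \hat y\ne y\}\,\Delta_k(\pi)$$
is unbiased and bounded in absolute value by $B=1+L^2/p$. Run exponential weights on $\hat\ell+B$, and output the uniform mixture of the deployed systems. By Eq. 9, the regret per round is at most $\varepsilon/2$ for $T=O(B^2\ln m/\varepsilon^2)$. The expected error is then at most
$$(1-b')e_0+2b're_0+p+\gamma+\varepsilon/2\le e_0(1-\Gamma^+)+\varepsilon.$$

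**Lower bound.** The half block of Lemma 4 satisfies Assumption 3. For $\beta\ge1$, repeat Section A.3 with $(\omega_1,\omega_2)=(0,2r')$.

For $\beta<1$, use $(\omega_1,\omega_2)=(1-2r',2r')$ and the following budget block with $a=0$ and $\varphi(0)=1$. The labels are $\{0,1\}$, $P(Y=1)=\eta$, and the expert always prefers label $1$. The planted task equals the null task, and $G=\{0\}$. Then $R(G)=H(G)=\eta$, and the other sets have accuracy $\eta$.

In both cases, Eq. 11 holds with $\Gamma^+$ in place of $\Gamma$, and the rest of the argument is unchanged. ∎

### A.5 Additional lemmas

**Lemma 1.** Combine $\xi$-hidden blocks, and suppose the planted task is admissible with probability at least $1/2$. Suppose a learner achieves error $v$ on the planted tasks with $N$ predictions. Then, run on the null task, it has $\mathbb ER_0(\hat{\mathcal C})\le v+\zeta$ and $\mathbb EH_0(\hat{\mathcal C})\le\beta h+\zeta$, where $\zeta=2(N+2)\xi$.

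*Proof.* Append one round using $\hat{\mathcal C}$, and one unaided round in which $\hat{\mathcal C}(X)$ is recorded. By Eq. 1, expected error and harm are probabilities of events in this extended transcript.

Couple the null and planted runs until they first disagree. Their total variation distance is at most the sum of the one-round distances, averaged along the null run. The null run is independent of the planted task, so the expected distance is at most $(N+2)\xi$. Some admissible planted task therefore has distance at most $\zeta$. ∎

The next lemma hides a good set while preserving regularity. Any regular choice rules define a task satisfying Assumptions 1 and 2, as follows. Draw one uniform $U\in(0,1)$, and let $\hat Y_S=y$ exactly when $U\le q(y\mid S)$. Otherwise, draw $\hat Y_S$ from $q(\cdot\mid S)$ conditioned on being wrong.

**Lemma 2.** Fix a true label $y$ and weights $\mu_j\ge0$ with $\mu_y=0$ and total at most one. Let $c>0$, and let $\Psi:[0,1]\to(0,\infty)$ be continuous and nondecreasing. Suppose $f(s)=cs/\Psi(s)$ is nondecreasing and at most one. Then there are regular choice rules $q^G$, one for each set $G$, with these properties.

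1. If $y\in S$, then $1-q^\emptyset(y\mid S)=f(\mu(S))$.
2. If $\mu(S\cap G)\le\Psi(\mu(S))$, then $q^G(\cdot\mid S)=q^\emptyset(\cdot\mid S)$.
3. If $y\in G$, then $1-q^G(y\mid G)\le c$.
4. If $\Psi(s)=c\max\{s,\kappa\}$ and $c<1$, then $q^G$ satisfies Assumption 3.

*Proof.* Write $g=\mu(S\cap G)$ and $o=\mu(S\setminus G)$. Let $\tilde g$ be the largest $t\in[0,g]$ with $t\le\Psi(t+o)$. It is nondecreasing in $S$. For $j\in S$, define
$$d_j(S)=\begin{cases}c\mu_j/\max\{\Psi(g+o),g\}&\text{if }j\in G,\\ c\mu_j/\Psi(\tilde g+o)&\text{if }j\notin G.\end{cases}$$
Each $d_j$ is nonincreasing in $S\ni j$.

We claim that $F(S):=\sum_{j\in S}d_j(S)$ equals $f(\tilde g+o)$. If $g\le\Psi(g+o)$, then $\tilde g=g$ and the claim is immediate. Otherwise, continuity gives $\tilde g=\Psi(\tilde g+o)$, and
$$F(S)=c+\frac{co}{\Psi(\tilde g+o)}=f(\tilde g+o).$$
Thus, $F$ is nondecreasing and at most one. Fix an order of the labels that starts with $y$, and set
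$$q^G(j\mid S)=d_j(S)+(1-F(S))\,\mathbb 1\{j\text{ is first in }S\}.$$
Both terms are nonincreasing in $S\ni j$, so the rule is regular. Properties 1–3 follow directly from the formulas.

For property 4, note that $\tilde g\ge\min\{g,c\kappa\}$. If the inequality is strict, then $c\kappa<\tilde g\le c(\tilde g+o)$, which gives $o>(1-c)\kappa$ and $F(S)=1$. In either case,
$$D(S)=F(S)=\min\{1,\ (o+\min\{g,c\kappa\})/\kappa\}.$$
This is a truncation of a monotone submodular function, so it is submodular. ∎

**Lemma 3.** For $0<a\le a_0$, there are budget blocks with $n+1$ labels that satisfy Assumptions 1 and 2 and are $\exp(-\Omega(n))$-hidden.

*Proof.* Use labels $0,\dots,n$. Let $t_j=(j/n)^\delta$ and $p_j=t_j-t_{j-1}$, which is decreasing in $j$. Set $P(Y=0)=1-\eta$ and $P(Y=j)=\eta p_j$ for $j\ge1$. The set $G$ contains $0$, and contains each $j\ge1$ independently with probability $\min\{1,a/t_j\}$.

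For $y\ne0$, the expert uses a fixed ranking that starts with $y$. For $y=0$, apply Lemma 2 with $\mu_j=1/n$ for $j\ge1$ and
$$\kappa=\delta^{1/\delta},\qquad c=\frac a{1-\delta}+\delta,\qquad\Psi(s)=c\max\{s,\kappa\}^{1-\delta}.$$
The null expert uses $q^\emptyset$, and the planted expert uses $q^G$.

*Null task.* Let $s=\mu(S)$. Since $f(s)\ge s^\delta-\delta$, we have $1-R_0(S)\le1-s^\delta+\delta+\eta$. Since $p_j$ decreases, $H_0(S)\ge\eta(1-s^\delta)$. Together, these give the required inequality.

*Planted task.* We have $R(G)\le c+\eta\le a+3\delta$. The ratio $H(G)/\eta=\sum_{j\notin G}p_j$ has mean $\sum_jp_j(1-a/t_j)_+$, which tends to $\varphi(a)$. Its variance is at most $\max_jp_j=n^{-\delta}$.

*Hiding.* For fixed $S$,
$$\mathbb E\,\mu(S\cap G)\le\frac an\sum_{j=1}^{sn}(j/n)^{-\delta}\le\frac{as^{1-\delta}}{1-\delta}\le\Psi(s)-\kappa,$$
where we used $\delta\kappa^{1-\delta}=\kappa$. By Hoeffding's inequality and property 2, the rules differ on $S$ with probability at most $\exp(-2\kappa^2n)$. ∎

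**Lemma 4.** There is a constant $d=d(\delta)$ such that, for all large $n$, some half block with between $2^n$ and $2^{(n+1)^d}$ labels satisfies Assumptions 1–3 and is $\exp(-\Omega(2^n))$-hidden.

*Proof.* Choose an integer $k$ with $2^{-k}\le\delta^4/8$. Put $d=3k+1$, $\lambda=2^{1-d}$ and $J=4^k$. Then
$$J\lambda\le\delta^4/8,\qquad J^2\lambda\ge2/\delta.$$
The labels are the polynomial functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$, and $Y$ is uniform.

A *step* is a product of $d$ independent uniform affine functions. Let $E_i$ be a sum of $i$ independent steps. A uniform affine function takes independent uniform values at any two distinct points. Hence, the signs $(-1)^{E_i(x)}$, for $x\in\mathbb F_2^n$, are pairwise independent with mean $\sigma_i=(1-\lambda)^i$. For $i\le J$, we have $\sigma_i\ge1/2$ and $1-\sigma_i^2\le\delta^4/4$.

Let $M$ be uniform on $\{0,\dots,J\}$. Let $\mu^y$ be the law of $y+1+E_M$ with its atom at $y$ deleted. That atom requires all the signs to equal $-1$, so its mass is at most $2^{-n}$ by Chebyshev's inequality.

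*Null task.* Let $A$ be the transition operator that adds a step. Its eigenfunctions are the characters $(-1)^{\chi}$, where $\chi$ is a linear functional on the labels. Steps span the label space. Thus, for $\chi\ne0$, the value of $\chi$ on a step is a nonzero $d$-linear form in the affine factors. Such a form equals one with probability between $2^{-d}$ and $1/2$, by induction on $d$. All nontrivial eigenvalues of $A$ therefore lie in $[0,1-\lambda]$.

Let $T_J$ be the Chebyshev polynomial, and set
$$p(t)=\frac{T_J(t/(1-\lambda))}{T_J(1/(1-\lambda))}.$$
Then $p(1)=1$. Since $T_J(1/(1-\lambda))\ge1+J^2\lambda$, we have $|p|\le\delta/2$ on $[0,1-\lambda]$. For any set $B$ of density $\theta\ge\delta$, it follows that
$$\langle\mathbb 1_B,\,p(A)\mathbb 1_{B+1}\rangle\ge\theta^2-\theta\delta/2\ge\delta^2/2,$$
where the inner product is under the uniform measure. Let $\|p\|\ge1$ be the sum of the absolute coefficients of $p$. Each $\langle\mathbb 1_B,A^i\mathbb 1_{B+1}\rangle$ is nonnegative, so
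$$P(Y\in B,\ Y+1+E_M\in B)\ge\frac{\delta^2}{2(J+1)\|p\|}=:2\kappa.\tag{12}$$
Note that $\kappa$ does not depend on $n$.

For each $y$, apply Lemma 2 with weights $\mu^y$, $c=3\delta$ and $\Psi(s)=c\max\{s,\kappa\}$. The null expert uses $q^\emptyset$. Given $S$, this expert can succeed only if $Y$ lies in $B=\{y\in S:\mu^y(S)<\kappa\}$. For this $B$, the left side of Eq. 12 is at most $\kappa+2^{-n}<2\kappa$. Hence, $B$ has density below $\delta$, and $1-R_0(S)\le\delta$.

*Planted task.* Draw a standard Gaussian vector $W$ indexed by $\mathbb F_2^n$, and let
$$Z_v=2^{-n/2}\sum_xW_x(-1)^{v(x)},\qquad G=\{v:Z_v>0\}.$$
The planted expert uses $q^G$ if $Z_y\ge\delta$, and $q^\emptyset$ otherwise.

Since $Z_{v+1}=-Z_v$, the set $G$ almost surely contains half of the labels. The fraction of labels with $0<Z_y<\delta$ has mean at most $0.4\delta$, so it is at most $2\delta$ with probability at least $4/5$. In that case, property 3 gives $R(G)\le1/2+5\delta$. For $y\notin G$, the unaided expert always fails because $\mu^y$ has total mass at least $\kappa$. Hence, $H(G)=0$.

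*Hiding.* Fix $y$ and $S$. For $v=y+1+E_M$, we have
$$Z_v=-\sigma_MZ_y-\langle W,V\rangle,\qquad V_x=2^{-n/2}(-1)^{y(x)}\big((-1)^{E_M(x)}-\sigma_M\big).$$
If $Z_y\ge\delta$ and $v\in G$, then $|\langle W,V\rangle|\ge\delta/2$. Thus, whenever $Z_y\ge\delta$,
$$\mu^y(S\cap G)\le\Phi(W):=\frac2\delta\,\mathbb E_{M,E_M}\big[\mathbb 1\{v\in S\setminus\{y\}\}\,|\langle W,V\rangle|\big].$$

Given $M$, pairwise independence shows that $\|V\|^2$ has mean at most $\delta^4/4$ and variance at most $4\cdot2^{-n}$. Therefore, $\mathbb E(\|V\|-\delta^2/2)_+\le(4\cdot2^{-n})^{1/4}$. Since $\mathbb E_W|\langle W,V\rangle|\le\|V\|$, for large $n$ and all $y,S$,
$$\mathbb E\,\Phi(W)\le\delta\mu^y(S)+\delta\kappa\le\Psi(\mu^y(S))-\delta\kappa.$$

Pairwise independence also gives $\mathbb E\langle w,V\rangle^2\le2^{-n}\|w\|^2$ for every vector $w$. So $\Phi$ is Lipschitz with constant $2^{1-n/2}/\delta$. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2K^2))$ [18, Theorem 5.6]. By property 2, the null and planted rules thus differ at $(y,S)$ with probability at most $\exp(-\delta^4\kappa^22^n/8)$. Averaging over $y$ completes the proof. ∎

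**Lemma 5.** For $0<a\le a_0$ and all large $m$, there are budget blocks and half blocks with ranking experts and $O(2^m)$ labels that are $O(m^{-1/2})$-hidden. In each, the planted task and its set $G_i$ are determined by a uniform index $i\in\{1,\dots,m\}$.

*Proof.* We start with a common construction for a fixed true label $y$. Fix integers $k,K$ and numbers $1\ge w_1\ge\dots\ge w_k>0$. For $l\le k$, let $\mu_l$ be a product measure on the $l$-th of $k$ disjoint copies of $\{0,1\}^m$. Assume its coordinate means $p_{l,i}$ lie in $[\sigma,1-\sigma]$ for a constant $\sigma>0$.

The null expert draws a uniform $U\in(0,1)$. For each $l$ with $U\le w_l$, in increasing order, the expert lists $K$ independent draws from $\mu_l$. The ranking consists of this list, then $y$, then all other labels in a fixed order, with repetitions removed.

The planted expert does the same, but conditions the draws from $\mu_l$ on $v_i=B_l$, where $B_l=\mathbb 1\{U\le w_lp_{l,i}\}$. Let $G_i$ consist of the labels with $v_i=1$ and any label outside the cubes. If $y\in G_i$, the planted expert fails on $G_i$ with probability at most $\max_lw_lp_{l,i}$.

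*Hiding.* Fix $S$, and let
$$\Delta_i=\max_l|\mu_l(S\mid v_i=1)-\mu_l(S\mid v_i=0)|.$$
Bessel's inequality for the standardized coordinates gives $\sum_i\Delta_i^2\le k/\sigma$.

Consider the event that the first listed label in $S$ is $j$ and occurs at a given position of group $l$. Its null probability is $w_l\mu_l(j)Q$, where $Q$ is a product of at most $kK$ probabilities of missing $S$. Its planted probability is
$$\mathbb E_U\big[\mathbb 1\{U\le w_l\}\,\mu_l(j\mid v_i=B_l)\,Q(U)\big],$$
where $Q(U)$ is the corresponding conditional product and $|Q(U)-Q|\le kK\Delta_i$. Without the factor $Q(U)$, this expectation equals $w_l\mu_l(j)$. Summing over labels and positions bounds the total variation distance by $(kK)^2\Delta_i$. Its average over $i$ is $O(m^{-1/2})$.

*Budget block.* Add a label $0$. Take $k=\lceil1/\delta\rceil$, $w_l=1-(l-1)/k$, $p_{l,i}=\min\{1-\delta,a/w_l\}$, and $K$ with $(1-\delta)^K\le\delta$. With probability $1-\eta$, let $Y=0$ and use the experts above. Otherwise, draw $Y$ from $\mu_l$ for a uniform $l$, and use a fixed ranking that starts with $Y$. Then $R(G_i)\le a+\eta$ and
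$$\frac{H(G_i)}\eta\le\delta+\frac1k\sum_l(1-a/w_l)_+\le\varphi(a)+2\delta.$$
Given $S$, let $l$ be the first index with $\mu_l(S)\ge\delta$, or $k+1$ if there is none. Then $1-R_0(S)\le(l-1)/k+\delta+\eta$ and $H_0(S)\ge\eta(1-\delta)(l-1)/k$. These give the required null inequality.

*Half block.* Take $k=1$, $w_1=1$ and $Y$ uniform on $\{0,1\}^m$. Let $\mu_1=\mu^y$ flip each bit of $y$ independently with probability $1-\delta$. Put $\kappa=\delta^{1/\delta}$, and choose $K$ with $(1-\kappa)^K\le\delta$. Then $R(G_i)\le1/2+\delta$. The unaided expert succeeds with probability $\delta^m$, so $H(G_i)=o(1)$.

We use reverse hypercontractivity [19] in the following form. If $B,B'\subseteq\{0,1\}^m$ both have density $\theta$, $y$ is uniform, and $y'$ flips each bit of $y$ independently with probability $\delta$, then $P(y\in B,\ y'\in B')\ge\theta^{1/\delta}$.

Apply this to $B=\{y\in S:\mu^y(S)<\kappa\}$ and its image $B'$ under flipping all bits. The probability on the left is less than $\kappa$, so $\theta<\delta$. For $y\in S\setminus B$, the null expert succeeds only if all $K$ draws miss $S$ or some draw equals $y$. Hence, $1-R_0(S)\le2\delta+K\delta^m\le3\delta$ for large $m$. ∎
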